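# The Price of Fairness in Massive Multi-Player Multi-Armed Bandits Is Half the Duty Cycle

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the massive multi-player bandit model of an IoT network, devices with different sending probabilities share channels of different qualities. The policies proposed for it pursue either throughput (DORG) or fairness (DOFG). We ask how much throughput fairness has to cost. With fixed channel assignments it can cost almost all of it. We show that if devices hop between channels on a common clock, the worst-case loss is a fraction $p/2+O(p^2)$, where $p$ is the duty cycle. For every $p\le 1/2$, and any numbers of devices and channels, we construct a policy that matches the fairness guarantee of DOFG and keeps a fraction $\kappa(p)=\frac{1-p}{p}\ln\frac1{1-p}$ of the optimal throughput. This constant is exactly optimal when $p=1-e^{-1/m}$ for an integer $m$, and optimal up to $O(p^2)$ otherwise, however weak the fairness requirement. Independent randomization cannot attain it. The policy stays fair when it is computed from wrong channel estimates, so it can be learned while remaining fair in every slot.**

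## I. Introduction

The operator of an Internet of Things (IoT) network wants to receive many packets, and wants all devices to have about the same chance of being heard. These goals appear to conflict. A throughput-maximizing assignment protects the good channels by sending some devices to poor ones. Under heavy traffic it may sacrifice a channel together with all its users.

**Massive Multi-Player Multi-Armed Bandits.** Dakdouk, Féraud, Varsier, Maillé and Laroche [1] model devices as players and channels as arms. Player $n$ sends a packet in each slot with its own probability $p_n$, bounded by a duty cycle $p$. They show that some deterministic assignment maximizes throughput, and they propose two greedy assignments. DORG aims at throughput. DOFG guarantees that the success probabilities of any two players are within a factor $1-p$.

They prove no throughput bound for DOFG, and in one of their experiments it loses about 20% to DORG with 75 players. We ask whether this loss is a cost of fairness or a cost of determinism: *what fraction of the optimal throughput can a fair policy always keep?*

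**Related Work.** The model with identical players is due to Bonnefoi et al. [2], and its regret was studied by Richard, Boursier and Perchet [3]. For heterogeneous players, the closest work after [1] is that of Arroues-Paykin, Boursier and Perchet [4]. They allow players to be left unassigned, which amounts to adding an arm of mean zero. They prove that maximizing throughput is NP-hard, that the greedy assignment keeps a fraction $e^{-p}$ of the optimum, and that selfish equilibria can be arbitrarily inefficient. They impose no fairness constraint.

Throughput and fairness in Aloha are compared in [5], and treated jointly in [6], with the sending probabilities as decision variables. Here those probabilities are fixed by the applications. Max-min fairness for always-active players, with at least as many arms as players, is studied in [7]. We take the notion of a price of fairness from [8]. Our construction adapts systematic sampling [9], and the general idea of restoring fairness by rotating roles is folklore.

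**Contributions and paper organization.** Section II defines the problem and shows that fair deterministic policies can be exponentially inefficient (Theorem 1).

Section III contains the main results. Theorem 2 gives a hopping policy that is $(1-p)$-fair in every model and keeps a fraction $\kappa(p)$ of the optimum. This exceeds the guarantee $e^{-p}$ obtained in [4] without fairness. Theorem 3 gives the converse. Theorem 4 shows that common randomness is needed to reach $\kappa(p)$.

Section IV learns the policy with fairness in every slot (Theorem 5). By comparison, the guarantee for DOFG with estimated arms [1, Theorem 8] holds with high probability and has an error term. Section V evaluates the bounds at LoRa duty cycles, and Section VI concludes. Appendix A discusses false reports, and Appendix B contains the proofs.

## II. Fairness in Massively Multi-Player Bandits

### A. Underlying assumptions

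1) **Traffic is not controlled.** In each slot, player $n\in[N]$ is active with probability $p_n\in(0,p]$, independently of everything else. We assume $p\le1/2$.
2) **Collisions destroy packets.** An active player sends on one of $K$ arms. A packet that is alone on arm $k$ is received with probability $\theta_k\in[0,1]$. Packets that share an arm are lost.
3) **The gateway knows the $p_n$ and can broadcast.** In [1] these probabilities are shared at the start of the game.
4) **Players may share one random number per slot.** In practice it would be generated from a common seed and the slot index. This is our only addition to [1].

### B. Problem Formulation

The policies of [1], which we call *stationary*, let each player $n$ choose arm $k$ independently with probability $\pi_n^k$. They are *deterministic* if all $\pi_n^k\in\{0,1\}$. The reward of player $n$ and the throughput are
$$
\mu_{n,\theta}(\pi)=\sum_k\theta_k\pi_n^k\prod_{j\ne n}(1-p_j\pi_j^k),\qquad
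\mu_\theta(\pi)=\sum_np_n\mu_{n,\theta}(\pi)=\sum_k\theta_kw_k(\pi),
$$
where $w_k(\pi)$ is the probability that exactly one packet is sent on arm $k$.

A *hopping policy* is a distribution over stationary policies. One common draw is made in each slot, independently of the activations, and $\mu_{n,\theta}$, $\mu_\theta$ and $w_k$ are averaged over this draw.

Let $\mathrm{OPT}(\theta)$ be the largest throughput. It is attained by a deterministic policy [1, Theorem 1], and hopping cannot increase it. With $\lambda=\sum_np_n$, the ratio $\mathrm{OPT}(\theta)/\lambda$ is the best possible delivery ratio of the whole network.

**Definition 1** (fairness)**.** *As in [1], a policy is $\alpha$-fair in model $\theta$ if $\min_n\mu_{n,\theta}\ge\alpha\max_n\mu_{n,\theta}$. We call it uniformly $\alpha$-fair if this holds for every $\theta\in[0,1]^K$.*

**Definition 2** (price of fairness)**.** *Let $F_\alpha(p)$ be the infimum, over all instances with duty cycle $p$ and $\theta\neq0$, of*
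$$\sup\{\mu_\theta(\pi):\pi\text{ is a hopping policy that is $\alpha$-fair in }\theta\}\,/\,\mathrm{OPT}(\theta).$$
*The price of $\alpha$-fairness is $1-F_\alpha(p)$.*

For deterministic policies, the corresponding price is 1.

**Theorem 1.** *Let $\alpha\in(0,1]$, $K\ge2$, $p_n=p$ for all $n$, and $\lambda\ge1$. There is a model in which every $\alpha$-fair deterministic policy has throughput at most $9\lambda e^{-\lambda}\,\mathrm{OPT}(\theta)$.*

The example is of the kind used for selfish equilibria in [4]. It applies in particular to DOFG.

### C. Discussion

For identical players, hopping makes fairness free: it suffices to permute the players of an optimal assignment at random. The difficulty comes from the heterogeneity introduced in [1]. Exchanging a frequent sender with a rare one changes the loads of both arms. Moreover, an arm is used more efficiently by a few frequent senders than by many rare ones, so it matters who uses the good arms.

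## III. Fair Exploitation in Massively Multi-Player Bandits

### A. Principle

Give player $n$ the *length* $a_n=-\ln(1-p_n)$, so that a group of total length $y$ is silent with probability $e^{-y}$. Put
$$
a=-\ln(1-p)\le\ln2,\qquad A=\sum_na_n,\qquad \kappa=\kappa(p)=\frac{a}{e^a-1}=1-\frac p2-\frac{p^2}6-\cdots.
$$
Let $g(y)=ye^{-y}$ and $G(y)=y\min\{e^{-y},e^{-(a+y)/2}\}$. We replace the assignment problem by the problem of dividing the total length:
$$
V(\theta)=\max\Big\{\sum_k\theta_kG(y_k):\ y_k\ge0,\ \sum_ky_k=A\Big\}.\tag{1}
$$

**Lemma 1.** *We have $V(\theta)\ge\kappa\,\mathrm{OPT}(\theta)$. Problem (1) has a maximizer with all $y_k\le1$ if $A\le K$, and one with all $y_k\ge1$ if $A\ge K$.*

It remains to reach $V(\theta)$ fairly. We use two constructions in which all players have the same marginal distribution over the arms. In such a policy, define the *clearance* of a player on an arm as the probability that no other player sends on that arm, given that the player selects it. If the clearances on each arm are within a factor $1-p$ of one another, the policy is uniformly $(1-p)$-fair.

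**Lottery.** In $\mathrm{Lottery}(\sigma_1,\dots,\sigma_K)$, every player independently selects arm $k$ with probability $\sigma_k$. Let
$$\Lambda(\sigma)=-\sum_n\ln(1-\sigma p_n).$$
This is an increasing bijection from $[0,1]$ to $[0,A]$.

**Lemma 2.** *We have $\sigma\lambda\le\Lambda(\sigma)\le\sigma A$. In a lottery, with $u_k=\Lambda(\sigma_k)$, the clearance of player $n$ on arm $k$ is $e^{-u_k}/(1-\sigma_kp_n)$, and $w_k\ge g(u_k)$. In particular, every lottery is uniformly $(1-p)$-fair.*

**Wheel.** A lottery loses throughput because the load of each arm fluctuates. To steady the loads, divide a circle of length $A$ into consecutive arcs $J_1,\dots,J_N$ of lengths $a_1,\dots,a_N$. Divide it also into consecutive *windows* of lengths $y_1,\dots,y_K$.

In $\mathrm{Wheel}(y_1,\dots,y_K)$, the windows are rotated in each slot by a common uniform angle. Each player draws an independent uniform point of its own arc, and selects the arm whose window contains that point. It therefore selects arm $k$ with probability $y_k/A$.

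**Lemma 3.** *The clearance $\rho_n(y)$ of player $n$ on a window of length $y\in(0,A]$ satisfies:*

*(a)* $\rho_n(y)\ge\exp\big(-y+\tfrac23\min\{a_n,y\}\big)$;

*(b)* $\rho_n(y)\le e^{a-y+a^2/4}$;

*(c)* $\rho_n(y)\le e^{a-y}$ *if* $y\le1$.

A player's own arc fills part of the window and keeps competitors out. Part (a) says that this advantage is large enough to recover throughput. Part (c) says that, below saturation, it never exceeds what fairness permits.

### B. Description of the algorithm

---
**Algorithm 1** Fair Hopping

**Inputs:** $(p_n)_{n\in[N]}$, $(\theta_k)_{k\in[K]}$

1. **Light traffic, $A\le K$.** Solve (1) with all $y_k\le1$. Return $\mathrm{Wheel}(y_1,\dots,y_K)$.
2. **Critical traffic, $A>K$ and $\Lambda(1/K)<1$.** Return the policy that uses a common fair coin to choose between $\mathrm{Wheel}(A/K,\dots,A/K)$ and $\mathrm{Lottery}(1/K,\dots,1/K)$.
3. **Heavy traffic, $A>K$ and $\Lambda(1/K)\ge1$.** Solve (1) with all $y_k\ge1$. Choose $\sigma_k\in[\Lambda^{-1}(1),\Lambda^{-1}(y_k)]$ with $\sum_k\sigma_k=1$. Return $\mathrm{Lottery}(\sigma_1,\dots,\sigma_K)$.

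---

The algorithm does not solve the NP-hard assignment problem. Case 1 is a separable concave program. In case 3, problem (1) can be solved by dynamic programming on the grid $1+h\mathbb N$, with $(A-K)/h$ an integer. Since $|(\ln g)'|\le1$ on $[1,\infty)$, this costs a factor of at most $e^{-h}$ in (ii) and (iii) below, and nothing in (i).

### C. Analysis of the algorithm

**Theorem 2. *Guarantees.*** *For every instance, the policy $\pi$ returned by Algorithm 1 satisfies:*

*(i) $\pi$ is uniformly $(1-p)$-fair;*

*(ii) $\mu_\theta(\pi)\ge\kappa(p)\,\mathrm{OPT}(\theta)$;*

*(iii) $\mu_{n,\theta}(\pi)\ge(1-p)\,\mathrm{OPT}(\theta)/\lambda$ for every player $n$.*

By (iii), even the worst-served device obtains almost the best possible network-wide delivery ratio. As bounds valid for all instances, (i) and (iii) are tight: take one arm and two players with sending probabilities $p$ and $\varepsilon\to0$. The next theorem treats (ii).

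**Theorem 3. *Price of fairness.*** *For every $\alpha\in(0,1-p]$,*
$$
\kappa(p)\ \le\ F_\alpha(p)\ \le\ \frac1{e\,\max_{m\in\mathbb N}mp(1-p)^{m-1}}\ \le\ \frac{\kappa(p)}{1-a^2/4}.
$$
*If $p=1-e^{-1/m}$ for an integer $m\ge2$, then $F_\alpha(p)=\kappa(p)$. In all cases the price of $\alpha$-fairness is $p/2+O(p^2)$.*

The bounds do not depend on $\alpha$. In the worst case, keeping rewards within a factor of a million costs essentially as much as keeping them within a factor $1-p$. The upper bound also covers rules that choose each slot's policy from past observations, since their time-averaged expected rewards are those of a hopping policy.

Without assumption 4 the price is still of order $p$, but it is strictly larger.

**Theorem 4. *Stationary policies.***

*(a) Every instance admits a lottery with throughput at least $e^{-p}\,\mathrm{OPT}(\theta)$. For no $\alpha>0$ can uniformly $\alpha$-fair stationary policies guarantee a larger constant.*

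*(b) For arbitrarily small $p$, there are instances in which every stationary policy that is $(1-p)$-fair in the true model has throughput at most $(1-0.52p)\,\mathrm{OPT}(\theta)$.*

Thus common randomness halves the price of uniform fairness, to first order. By (b), it is needed to reach $\kappa(p)$ even when the model is known exactly.

## IV. Fair Exploration in Massively Multi-Player Bandits

### A. Principle

The output of Algorithm 1 is fair in the true model whichever model it receives as input. We can therefore give it optimistic estimates, as is done for throughput alone in [3], [4], and update them rarely, as in [10]. The gateway can form these estimates itself: it receives a packet on arm $k$ with probability $\theta_kw_k(\pi)$, and it knows $w_k(\pi)$.

### B. Description of the algorithm

---
**Algorithm 2** Optimistic Fair Hopping

**Inputs:** $(p_n)_{n\in[N]}$, $K$, horizon $T\ge2$

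**Init:** $L=\ln(2KT^2)$ and $S_k=W_k=0$. Write $\overline W_k=\max\{W_k,L\}$.

For $t=1,\dots,T$:

1. If $t=1$, or some $\overline W_k$ has at least doubled since the last update, perform an update. Set $\tilde\theta_k=1$ if $W_k<L$, and $\tilde\theta_k=\min\{1,S_k/W_k+3\sqrt{L/W_k}\}$ otherwise. Broadcast the output of Algorithm 1 for $\tilde\theta$.
2. Play the latest broadcast policy $\pi_t$.
3. For each $k$, add $w_k(\pi_t)$ to $W_k$, and add 1 to $S_k$ if a packet was received on arm $k$.

---

### C. Analysis of the algorithm

**Theorem 5. *Fair learning.*** *Every policy played by Algorithm 2 is $(1-p)$-fair in the true model. There are at most $1+K\log_2T$ broadcasts, and*
$$
\mathbb E\sum_{t=1}^T\big(\kappa(p)\,\mathrm{OPT}(\theta)-\mu_\theta(\pi_t)\big)\le21\sqrt{K\min\{K,\lambda\}\,TL}+K.
$$

The fairness statement remains true if the channel qualities change arbitrarily over time.

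## V. Application to LoRa Duty Cycles

Table I evaluates Theorems 1, 3 and 4(a). Its entries are worst cases over all instances, and involve no simulation.

TABLE I: Worst-case fraction of the optimal throughput lost to $(1-p)$-fairness

| Duty cycle | Deterministic | Stationary, uniformly fair | Hopping |
|---|---|---|---|
| 0.1% | 100% | 0.100% | 0.0500% to 0.0501% |
| 1% | 100% | 0.995% | 0.500% to 0.502% |
| 10% | 100% | 9.52% | 5.04% to 5.18% |

At the 1% duty cycle considered in [1], all success probabilities can be kept within 1% of one another for about half a percent of the throughput. These figures concern the model of Section II. They do not cover the capture effects, position-dependent losses and retransmissions of the LoRa simulator in [1].

## VI. Conclusion

The conflict between throughput and fairness in massive multi-player bandits comes almost entirely from fixing each device on one channel. With common hopping, the price of fairness is half the duty cycle to first order, whatever the load, and fairness requires no knowledge of the channels.

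Two constants remain undetermined. When $1/a$ is not an integer, Theorem 3 leaves a gap of order $p^2$. For stationary policies that need only be fair in the true model, Theorem 4 places the first-order coefficient of the price between $0.52$ and $1$. It would also be useful to treat arm qualities that depend on the player.

## Appendix

### A. Broader Impact

The authors of [1] point out that players might misreport channel qualities to obtain better service. Uniform fairness limits what this can achieve. Whatever model is given to Algorithm 1, some player has true reward at most $\mathrm{OPT}(\theta)/\lambda$. By Theorem 2(i), every player then has reward at most $\mathrm{OPT}(\theta)/((1-p)\lambda)$.

Comparing with Theorem 2(iii), no falsification of the model, by any coalition, raises any player's reward by a factor greater than $(1-p)^{-2}$. This argument does not cover false reports of the $p_n$.

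### B. Proofs

#### 1) Notations and two inequalities

For $q\in[0,1)^N$, let $f(q)=\sum_nq_n\prod_{j\ne n}(1-q_j)$ and $x=\sum_nq_n$. We use two bounds that also appear in [4]:
$$
f(q)\le e^{\max_nq_n}g(x),\qquad\text{and}\qquad f(q)\ge g(x)\ \text{ if }x\le1.\tag{2}
$$
The first follows from $1-q_j\le e^{-q_j}$. For the second, assume $x>0$. Jensen's inequality with weights $q_n/x$ gives
$$
\ln\frac{f(q)}x\ge\sum_j\Big(1-\frac{q_j}x\Big)\ln(1-q_j)\ge\sum_j(1-q_j)\ln(1-q_j)\ge-x.
$$

We also write
$$c(t)=\frac{e^t-1}t=e^{t/2}\,\frac{\sinh(t/2)}{t/2}.$$
The function $c(t)e^{-t/2}$ is increasing and at least 1, and $\kappa=1/c(a)$. In particular,
$$
p_n/a_n=c(a_n)e^{-a_n}\ge e^{-a_n/2}.\tag{3}
$$

#### 2) Proof of Theorem 1

Take $\theta=(1,\eta,\dots,\eta)$ with $0<\eta<\alpha(1-p)^{N-1}$. A player on arm 1 has reward at least $(1-p)^{N-1}$, and a player elsewhere has reward at most $\eta$. An $\alpha$-fair assignment therefore puts either all players or none on arm 1. In both cases its throughput is at most $\lambda(1-p)^{N-1}\le\lambda e^{1/2-\lambda}$.

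Putting $m=\lfloor1/p\rfloor\le N$ players on arm 1 gives $\mathrm{OPT}\ge mp(1-p)^{m-1}\ge1/(2e)$. Finally, $2e^{3/2}<9$. □

#### 3) Proof of Lemma 1

Take an optimal deterministic policy, and let $y_k$ be the total length of the players on arm $k$. If the arm is used, each of these players has length at most $s=\min\{a,y_k\}$. Hence
$$
\kappa w_k=\kappa e^{-y_k}\sum_{n\text{ on }k}(e^{a_n}-1)\le g(y_k)\frac{c(s)}{c(a)}\le g(y_k)e^{-(a-s)/2}=G(y_k).
$$
Multiplying by $\theta_k$ and summing gives $\kappa\,\mathrm{OPT}\le V$.

The function $G$ increases on $[0,1]$ and decreases afterwards. If a maximizer has one coordinate above 1 and another below 1, transfer length from the first to the second until one of them equals 1. The value does not decrease. After at most $K$ transfers, all coordinates lie on the same side of 1, and their sum $A$ determines which side. □

#### 4) Proof of Lemma 2

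The function $\Lambda$ is convex, with $\Lambda(0)=0$, $\Lambda'(0)=\lambda$ and $\Lambda(1)=A$. This gives its two bounds.

The clearance is $\prod_{j\ne n}(1-\sigma_kp_j)=e^{-u_k}/(1-\sigma_kp_n)$, which lies in $[e^{-u_k},e^{-u_k}/(1-p)]$. Since $q/(1-q)\ge-\ln(1-q)$,
$$
w_k=e^{-u_k}\sum_n\frac{\sigma_kp_n}{1-\sigma_kp_n}\ge u_ke^{-u_k}.\qquad\square
$$

#### 5) Proof of Lemma 3

Let $I$ be the rotated window, and let $d=A-y$ be the length of its complement. Write $b=a_n$. For each player $j$, put
$$t_j=|I\cap J_j|/a_j,\qquad r_j=(1-t_j)a_j.$$
Given the rotation, the players select the window independently with probabilities $t_j$.

Let $\mathbb E_n$ denote expectation conditional on player $n$ selecting the window. Under this conditioning, the rotation has density $t_n/y$ with respect to arc length. Since $\sum_jt_ja_j=y$,
$$
\rho_n(y)=e^{-y}\,\mathbb E_n\Big[e^{|I\cap J_n|}\prod_{j\ne n}\psi_j\Big],\qquad\psi_j=(1-t_jp_j)e^{t_ja_j}.\tag{4}
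$$

*a) Bounds on the factors $\psi_j$.* For a fixed rotation, $\psi_j=\mathbb Ee^Z$, where $Z=a_j(t_j-\xi)$ and $\xi$ is Bernoulli with mean $t_j$. The variable $Z$ is centered, is at most $\ln2$, and has variance $r_j(a_j-r_j)$.

Jensen's inequality gives $\psi_j\ge1$. Hoeffding's lemma gives $\ln\psi_j\le a^2/8$. The ratio $(e^z-1-z)/z^2$ is increasing and is below $2/3$ at $z=\ln2$, so we also have $\ln\psi_j\le\frac23r_j(a-r_j)$.

Moreover, $\psi_j=1$ unless an endpoint of $I$ is interior to $J_j$. This happens for at most two arcs, and their values $r_j$ sum to at most $d$. For $0<\ell\le a$, define
$$
Q(\ell)=\begin{cases}\ell^2/4&\text{if }\ell\le2d,\\[2pt] \frac23d(\ell-d/2)&\text{if }\ell\ge2d.\end{cases}
$$
Then
$$
1\le\prod_{j\ne n}\psi_j\le e^{Q(a)}\le e^{a^2/4}.\tag{5}
$$
If $a\le2d$, the middle inequality follows from the Hoeffding bound. If $a>2d$, it follows from the variance bound, because $R=r+r'\le d$ implies
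$$r(a-r)+r'(a-r')\le R(a-R/2)\le d(a-d/2).$$
Since $|I\cap J_n|\le a$, equations (4) and (5) prove part (b).

*b) The lower bound.* Under $\mathbb E_n$, the point $X$ drawn by player $n$ is uniform on $J_n$, and its position within $I$ is uniform and independent of $X$. Identify $J_n$ with $[0,b]$. Given $X$, a point $x'\in J_n$ belongs to $I$ with probability at least $(1-|x'-X|/y)_+$. (A window that wraps around the circle can only cover more.) Therefore
$$
\mathbb E_n|I\cap J_n|\ge\frac2b\int_0^{\min\{b,y\}}(b-v)\Big(1-\frac vy\Big)dv=
\begin{cases}b-\frac{b^2}{3y}&\text{if }b\le y,\\[2pt] y-\frac{y^2}{3b}&\text{if }b\ge y.\end{cases}
$$
Both expressions are at least $\frac23\min\{b,y\}$. Part (a) follows from (4), (5) and Jensen's inequality.

*c) The sharp upper bound.* If $y\le a$, then $\rho_n(y)\le1\le e^{a-y}$. Assume now that $a<y\le1$. We show that the part of $J_n$ left outside the window compensates for the factor $e^{Q(a)}$ in (5).

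Let $s=\min\{b,d\}$, and note that $b+d<A$. During one full turn, $r_n$ rises at unit speed from 0 to $s$, stays at $s$ over a length $|b-d|$, returns to 0 at unit speed, and is zero otherwise. Since $t_n=1-r_n/b$,
$$
\begin{aligned}
D:=y\,\mathbb E_n[1-e^{-r_n}]
&=2\int_0^s\Big(1-\frac rb\Big)(1-e^{-r})\,dr+\frac{(b-s)^2}b(1-e^{-s})\\
&=\frac1b\int_0^s(b-r)^2e^{-r}\,dr,
\end{aligned}
$$
where the last step is an integration by parts.

Put $z=\min\{d/b,1/2\}$, so that $Q(b)=b^2\int_0^z\frac23(1-v)\,dv$. Substituting $r=bv$ and using $e^{-bv}\ge1-bv$ gives
$$
\frac{D-Q(b)}{b^2}\ge\int_0^z(1-v)\Big[(1-v)(1-bv)-\frac23\Big]dv.
$$
The bracket is decreasing in $v$. As a function of $z\in[0,1/2]$, the integral therefore attains its minimum at an endpoint. It equals 0 at $z=0$, and at $z=1/2$ it equals
$$\frac7{24}-\frac{11b}{192}-\frac14=\frac{8-11b}{192}>0,$$
because $b\le\ln2$. Thus $D\ge Q(b)$.

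Since $y\le1$, we obtain $\mathbb E_ne^{-r_n}\le1-D\le e^{-Q(b)}$. The function $Q$ is continuous with slope less than 1, so
$$\mathbb E_ne^{|I\cap J_n|}=e^b\,\mathbb E_ne^{-r_n}\le e^{b-Q(b)}\le e^{a-Q(a)}.$$
Together with (4) and (5), this proves part (c). □

#### 6) Proof of Theorem 2

In each case we prove (i), together with
$$
\mu_\theta(\pi)\ge V(\theta)\qquad\text{and}\qquad\mu_{n,\theta}(\pi)\ge V(\theta)/A\quad\text{for all }n.\tag{6}
$$
Lemma 1 then gives (ii). It also gives (iii), because $A\le\lambda a/p$ by convexity and $\kappa p/a=1-p$.

By Lemma 3(a) and (3), a window of length $y$ carries exactly one packet with probability
$$
w(y)=\sum_np_n\frac yA\rho_n(y)\ge g(y)\sum_n\frac{a_n}A\exp\Big(\frac23\min\{a_n,y\}-\frac{a_n}2\Big).\tag{7}
$$

*a) Light traffic.* By Lemma 3(a) and (c), all clearances on a used arm $k$ lie in $[e^{-y_k},e^{a-y_k}]$. This proves (i).

Each exponent in (7) is at least $-(a-y)_+/2$, so $w(y_k)\ge G(y_k)$. Also, $\mu_{n,\theta}\ge\sum_k\theta_kg(y_k)/A\ge V/A$. This proves (6).

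*b) Critical traffic.* Put $y=A/K>1$ and $u=\Lambda(1/K)<1$. These conditions force $K\ge2$. Let $\bar a=\sum_na_n^2/A\le a$. By (3) and Jensen's inequality, $\lambda/A\ge e^{-\bar a/2}$. Since $u\ge\lambda/K$,
$$y/u\le e^{\bar a/2}\le\sqrt2.$$
In particular, $y\in[1,\sqrt2]$ and $u\in[1/\sqrt2,1]$.

As $y>a$, inequality (7) and Jensen's inequality give $w(y)\ge g(y)e^{\bar a/6}\ge g(y)(y/u)^{1/3}$. By Lemma 2 and the arithmetic-geometric mean inequality, every arm has
$$
w_k(\pi)\ge\frac{w(y)+g(u)}2\ge\big(y^{4/3}e^{-y}\cdot u^{2/3}e^{-u}\big)^{1/2}\ge\frac1e.
$$
The last step uses $\frac43\ln y\ge y-1$ on $[1,\sqrt2]$ and $\frac23\ln u\ge u-1$ on $[1/\sqrt2,1]$. By concavity, it suffices to check these at the endpoints. Since $V\le\sum_k\theta_k/e$, the first half of (6) follows.

Both components select each arm with probability $1/K$, so a clearance under $\pi$ is the average of the two clearances. It is at least
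$$\underline\rho=\frac{e^{-y}+e^{-u}}2\ge\frac{e^{1-y}+1}{2e}\ge\frac{3-y}{2e}\ge\frac1{ey},$$
where the last step uses $1\le y\le2$. Hence $\mu_{n,\theta}\ge\sum_k\theta_k/(eA)\ge V/A$.

For fairness, note that $e^{a^2/4}\le1+a^2/3\le1+a/4\le1+p/2$, and that $(1-p)/(1-p/2)\le1-p/2$. By Lemma 3(b), Lemma 2 and $K\ge2$, every clearance $\rho$ satisfies
$$
(1-p)\rho\le\frac{e^{-y}(1+p/2)+e^{-u}(1-p/2)}2\le\underline\rho,
$$
because $y>u$. This proves (i).

*c) Heavy traffic.* The required $\sigma$ exists, since
$$K\Lambda^{-1}(1)\le1=\sum_k y_k/A\le\sum_k\Lambda^{-1}(y_k).$$
Lemma 2 gives (i). We have $1\le u_k=\Lambda(\sigma_k)\le y_k$, and $g$ decreases on $[1,\infty)$. Hence $w_k\ge g(u_k)\ge G(y_k)$. Finally, $\sigma_k\ge u_k/A$ gives
$$\mu_{n,\theta}\ge\sum_k\theta_k\sigma_ke^{-u_k}\ge\sum_k\theta_kg(u_k)/A\ge V/A.\qquad\square$$

#### 7) Proof of Theorem 3

The first inequality follows from Theorem 2.

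For the second, fix $m\ge1$ and a small $\varepsilon>0$. Take $\theta=(1,0)$, with $m$ frequent players of probability $p$ and $\lceil\varepsilon^{-2}\rceil$ rare players of probability $\varepsilon$. Reserving arm 1 for the frequent players shows that $\mathrm{OPT}\ge mp(1-p)^{m-1}$.

Consider any $\alpha$-fair hopping policy. Its throughput is at most 1 and $\lambda\ge1/\varepsilon$, so some player has reward at most $\varepsilon$. By fairness, the frequent players together contribute at most $mp\varepsilon/\alpha$ to the throughput.

A rare player succeeds only if exactly one rare player sends on arm 1. Given the common draw, this has probability at most $e^{\varepsilon-1}$ by (2). The throughput is therefore at most $e^{\varepsilon-1}+mp\varepsilon/\alpha$. Letting $\varepsilon\to0$ gives
$$
F_\alpha(p)\le\frac1{e\,mp(1-p)^{m-1}}=\frac{\kappa}{e\,g(ma)}.
$$

For the third inequality, let $m$ be an integer nearest to $1/a$, and write $ma=1+\delta$ with $|\delta|\le a/2$. Then $e\,g(ma)=(1+\delta)e^{-\delta}\ge1-\delta^2$. If $1/a$ is an integer, then $\delta=0$ and $F_\alpha(p)=\kappa$. □

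#### 8) Proof of Theorem 4

*a) The guarantee in part (a).* Suppose first that $\lambda>K$. Then $A>K$ and $\Lambda(1/K)>1$, so Algorithm 1 returns a lottery. Its guarantee suffices, because $1/\kappa=c(a)\le(1+e^a)/2\le1+p\le e^p$.

Suppose now that $\lambda\le K$. Let $x_k$ be the sum of the $p_n$ on arm $k$ in an optimal assignment. Choose $x_k'\in[\min\{x_k,1\},1]$ with sum $\lambda$, and set $\sigma_k=x_k'/\lambda$. By (2), the optimal assignment has $w_k\le e^pg(x_k)\le e^pg(x_k')$, while the lottery has $w_k\ge g(x_k')$.

*b) Tightness in part (a).* Take $N=K$, $p_n=p$ and $\theta=(1,\dots,1)$, so that $\mathrm{OPT}=Np$. Let $\pi$ be stationary and uniformly $\alpha$-fair.

Fairness in the model where only arm $k$ has positive mean gives $\pi_n^k\le\pi_j^k/(\alpha(1-p))$ for all $n,j$. Put $x_k=p\sum_j\pi_j^k$ and $\beta=1-1/(\alpha(1-p)N)$, which is positive for large $N$. Averaging over $j$ gives $p\pi_n^k\le(1-\beta)x_k$. By (2),
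$$w_k\le x_ke^{-\beta x_k}\le g(\min\{\beta x_k,1\})/\beta.$$
The right side is concave in $x_k$, and the $x_k$ have mean $p$. Hence $\mu_\theta(\pi)\le Npe^{-\beta p}$, and $\beta\to1$ as $N\to\infty$.

*c) The instances for part (b).* Fix $x=1/200$ and $\eta=g'(x)=(1-x)e^{-x}>0.99$. Take $N=5m$ players of probability $p=x/(2m)$, so that $\lambda=5x/2$. Arm 1 has mean 1, and there are $3m$ other arms of mean $\eta$. Asymptotic notation refers to $m\to\infty$.

For a stationary policy, put $X=p\sum_n\pi_n^1$. Let $\gamma_n$ be the probability that a given packet of player $n$ is sent outside arm 1 and meets another packet. Then $C=p\sum_n\gamma_n$ is the expected number of such packets per slot. Expanding $f$ on arm 1 gives, uniformly over policies,
$$
\mu_\theta=H(X)+e^{-X}\Big(1-\frac X2\Big)p^2\sum_n(\pi_n^1)^2-\eta C+O(p^2),\tag{8}
$$
where $H(X)=g(X)+\eta(\lambda-X)$. The function $H$ is strictly concave on $[0,\lambda]$, with its maximum at $x$. Placing $2m$ players on arm 1 and one player on each other arm shows that
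$$
\mathrm{OPT}\ge H(x)+e^{-x}(1-x/2)\,xp+O(p^2).\tag{9}
$$

Suppose that, for infinitely many $m$, some $(1-p)$-fair stationary policy has throughput above $(1-0.52p)\,\mathrm{OPT}$. Along this sequence, (8) and (9) force $X\to x$ and $C=O(p)$.

*d) Fairness forces the players to randomize.* Each reward is within a factor $1-p$ of the mean reward $\mu_\theta/\lambda$, which tends to $\frac25e^{-x}+\frac35\eta$. On the other hand, uniformly in $n$,
$$\mu_{n,\theta}=\pi_n^1e^{-x}+\eta(1-\pi_n^1)-\eta\gamma_n+o(1).$$
Thus $(e^{-x}-\eta)(\pi_n^1-2/5)=\eta\gamma_n+o(1)$. The mean of the $\gamma_n$ is $C/\lambda\to0$, so the mean of $|\pi_n^1-2/5|$ tends to 0. Consequently,
$$
p^2\sum_n(\pi_n^1)^2=(2/5+o(1))\,xp,\tag{10}
$$
and all but $o(m)$ players send outside arm 1 with probability at least some $q=(3/5-o(1))p$ per slot.

*e) Randomization forces collisions.* Removing packets cannot increase $C$. To bound $C$ from below, delete the exceptional players and thin the others so that each sends outside arm 1 with probability exactly $q$.

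The resulting quantity is affine in each player's distribution over the $3m$ other arms. It is therefore minimized when each player uses only one of them. An arm with $i\ge0$ players contributes
$$iq\big(1-(1-q)^{i-1}\big)\ge(i-1)(2-q)q^2.$$
This is immediate for $i\le2$, and for $i\ge3$ it follows from $(1-q)^{i-1}\le(1-q)^2$. Summing over the arms gives
$$
C\ge(2m-o(m))(2-q)q^2=(18/25-o(1))\,xp.\tag{11}
$$

Combining (8)–(11) with $e^{-x}(1-x/2)\ge\eta$ and $\mathrm{OPT}\le5x/2$, we obtain
$$
\frac{\mathrm{OPT}-\mu_\theta}{\mathrm{OPT}}\ge\frac25\Big(\frac35+\frac{18}{25}\Big)\eta p-o(p)=0.528\,\eta p-o(p).
$$
This exceeds $0.52p$ for large $m$, a contradiction. □

#### 9) Proof of Theorem 5

Fairness follows from Theorem 2(i). Each $\overline W_k$ can double at most $\log_2T$ times, which bounds the number of broadcasts.

Freedman's inequality [11] states the following for a martingale that starts at 0 and has increments bounded by 1 in absolute value. The probability that its absolute value reaches $s$, at a time when its predictable variance is at most $v$, is at most $2\exp(-s^2/(2v+2s/3))$.

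The process $S_k-\theta_kW_k$ is such a martingale, with predictable variance at most $W_k$. Apply the inequality with $s=2\sqrt{Lv}$, for each arm and each integer $v\in[L,T]$. The total failure probability is at most $2KTe^{-L}=1/T$. Outside this failure event, taking $v=\lceil W_k\rceil$ shows that
$$|S_k-\theta_kW_k|\le3\sqrt{LW_k}\qquad\text{whenever }W_k\ge L.$$

On the good event, every update therefore satisfies $0\le\tilde\theta_k-\theta_k\le6\sqrt{L/\overline W_k}$. Let $W_k(t)$ be the value of $W_k$ after slot $t$. By the update rule, $W_k(t)$ is at most three times the value of $\overline W_k$ at the latest update.

By Theorem 2(ii), $\mu_{\tilde\theta}(\pi_t)\ge\kappa\,\mathrm{OPT}(\tilde\theta)\ge\kappa\,\mathrm{OPT}(\theta)$. Omitting terms with $w_k(\pi_t)=0$, we get
$$
\sum_t\big(\kappa\,\mathrm{OPT}(\theta)-\mu_\theta(\pi_t)\big)\le6\sqrt{3L}\sum_k\sum_t\frac{w_k(\pi_t)}{\sqrt{W_k(t)}}\le12\sqrt{3L}\sum_k\sqrt{W_k(T)}.
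$$
Since $\sum_kW_k(T)\le T\min\{K,\lambda\}$, the Cauchy–Schwarz inequality bounds this by $21\sqrt{K\min\{K,\lambda\}TL}$. The failure event adds at most $KT\cdot(1/T)=K$ to the expectation. □
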